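\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill\rule{0.5em}{0.75em}\end{trivlist}}

\begin{document}

\title{A sharp threshold between silence and universality in networks of quiescent resonate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite networks of identical resonate-and-fire neurons that cannot fire repeatedly on their own and are coupled by pulses without delay.
We treat inhibitory pulses with non-positive external input, and excitatory pulses with a range of subthreshold inputs.
In both cases we find an exact threshold for the total coupling strength that a neuron receives.
Below it, no neuron of any network fires twice.
Arbitrarily little above it, the firing times of a suitably wired network follow any prescribed continuous map of a cube, with any prescribed error per step, forever and in spite of small bounded noise.
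For inhibitory networks without external input the threshold is about $0.9698$.
Above it, activity can last exponentially long before it stops, and deciding whether it stops is PSPACE-hard.
If such networks are required to be symmetric, the exact threshold for persistent activity is about $0.9708$.
This is the coupling at which the two-neuron anti-phase state of Miura and Okada appears.
\end{abstract}

\maketitle

\section{\label{sec1}Introduction}

A leaky integrate-and-fire neuron with subthreshold input can only relax toward rest.
A network of such neurons, coupled by instantaneous pulses and started below threshold, never produces a first spike.
The resonate-and-fire model \cite{izhikevich} is different, because a pulse of either sign starts a damped oscillation that may reach the threshold later.
Miura and Okada \cite{miura} solved the anti-phase states of two such neurons.
In one of these states, two quiescent neurons keep each other firing by inhibition alone.
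The question behind their work was what networks of resonators can do that networks of integrators cannot.

Rebound from inhibition has long been studied as a source of sustained activity in particular circuits \cite{perkel,wang,santos}.
In another line of work, Maass showed that spike timing can simulate Turing machines and approximate continuous functions \cite{maass1,maass2}; see also \cite{lagorce}.
Frady and Sommer stored rhythmic patterns in resonate-and-fire networks \cite{frady}.
These constructions use adjustable delays and choose the coupling strengths freely.
To our knowledge, it has not been determined how much coupling a resonate-and-fire network needs in order to stay active, or what it can do when it has barely enough.

In this paper, we answer both questions for networks of any size and connectivity, with the neuron model of \cite{miura}.
We consider inhibitory coupling with external input $I\le0$, and excitatory coupling with subthreshold input $I\ge-10$.
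In each case there is an explicit threshold $\kappa_*$ for the total strength of the synapses onto a neuron.
One might expect only simple rhythms, such as the anti-phase state, to exist just above it.
We prove instead that there is no such intermediate range.
Below $\kappa_*$ no neuron fires twice.
Under any bound larger than $\kappa_*$, networks with at most three synapses per neuron can approximate the iteration of any continuous map of a cube.

In Sec.~\ref{sec2}, we define the networks and give the formula for $\kappa_*$.

In Sec.~\ref{sec3}, we extend the return map of firing times to neurons with several inputs.
The lag that Miura and Okada found as their condition of neutral stability plays two roles.
It is the lag at which a pulse is most effective, and it is the lag at which a neuron squares a timing signal.

In Sec.~\ref{sec4}, we prove the two sides of the threshold (Theorems~\ref{thm1} and \ref{thm2}).
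For inhibitory networks with $I=0$, we then obtain exponential lifetimes and PSPACE-hardness (Theorem~\ref{thm3}).
In the same setting we show that no symmetric network can stay active with less coupling than the anti-phase pair (Theorem~\ref{thm4}).

\section{\label{sec2}Model}

The state of neuron $i$ is $z_i=x_i+\mathrm{i}y_i$, and we call $y_i$ its voltage.
With $\lambda=-1+10\mathrm{i}$, the network is
\begin{equation}
\frac{dz_i}{dt}=\lambda z_i+I+\sum_{j\ne i}K_{ij}\sum_k\delta(t-t_j^k)\qquad(i=1,\dots,N),
\end{equation}
where $t_j^k$ are the firing times of neuron $j$.
Initially all $y_i<1$.
When $y_i$ reaches $1$, the neuron fires and $z_i$ is reset to $-\mathrm{i}$.
A pulse that arrives at the same instant is applied after the reset.
The model of \cite{miura} is the case $N=2$, $K_{12}=K_{21}$.
We measure the coupling by
\begin{equation}
\|K\|=\max_i\sum_j|K_{ij}|.
\end{equation}

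The resting state is $z_*=I(1+10\mathrm{i})/101$, with voltage $y_*=10I/101$.
If neuron $i$ last fired at time $s$, then
\begin{equation}
y_i(t)=\eta(t-s)+\sum_jK_{ij}\sum_{s\le t_j^k<t}h(t-t_j^k),
\label{srm}
\end{equation}
where
\begin{eqnarray}
h(u)&=&e^{-u}\sin10u,\\
\eta(t)&=&y_*-e^{-t}\left[(1+y_*)\cos10t+\frac{y_*}{10}\sin10t\right].
\end{eqnarray}
We put $h(u)=0$ for $u<0$, and call the time $u$ since a pulse its lag.
The derivative $\partial\eta/\partial I=\int_0^th$ is non-negative.
There is a value $I_C\approx1.56$ such that $\sup\eta<1$ exactly when $I<I_C$.
We call such neurons quiescent.

Define $\phi\in(0,\pi)$ by $\cot\phi=I+10$.
Then $\eta'(t)=e^{-t}\sin(10t+\phi)/\sin\phi$.
Thus $\eta$ has its maxima at $(\pi-\phi)/10$, $(3\pi-\phi)/10,\dots$, and its first minimum at $T_0=(2\pi-\phi)/10$.
Both $\eta-y_*$ and $\pm h$ are damped sinusoids.
Their successive maxima are positive and nondegenerate, and decrease by the factor $e^{-\pi/5}$.

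Throughout the paper we assume one of two cases.
\begin{itemize}
\item \emph{Inhibitory case:} all $K_{ij}\le0$ and $I\le0$. We put
\[
g=-h,\qquad P=\frac{3\pi-\phi}{10},\qquad U=\frac{\pi+\arctan10}{10}.
\]
\item \emph{Excitatory case:} all $K_{ij}\ge0$ and $-10\le I<I_C$. We put
\[
g=h,\qquad P=\frac{\pi-\phi}{10},\qquad U=\frac{\arctan10}{10}.
\]
\end{itemize}
In both cases $0<U<P$, the function $g$ has its unique global maximum at $U$, and $\eta$ has a local maximum at $P$.
The two values of $U$ are the two neutral times of \cite{miura}.
The threshold is
\begin{equation}
\kappa_*=\frac{1-\eta(P)}{g(U)}.
\label{kstar}
\end{equation}
In the inhibitory case with $I=0$, we have $P\approx0.93251$, $U\approx0.46127$, $\eta(P)\approx0.39161$, $g(U)\approx0.62735$, and $\kappa_*\approx0.96977$.

\section{\label{sec3}Theory of firing times}

\subsection{The most effective pulse}

We first show that the cheapest way to make a neuron fire again is to do so at time $P$ after its reset, with a pulse of lag $U$.

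\begin{lemma}\label{lem1}
For $0\le u\le T$ we have $\eta(T)+\kappa_*g(u)\le1$, with equality only at $(T,u)=(P,U)$.
In the inhibitory case with $I=0$, we also have
\begin{equation}
\eta(T)+g(u)<1\qquad(0\le u\le T\le0.9).
\label{early}
\end{equation}
\end{lemma}

\begin{proof}
In the excitatory case, $P$ and $U$ are the unique global maxima of $\eta$ and $g$, so the claim is immediate.

Consider the inhibitory case.
Since $\eta<1$, we may assume $g(u)>0$, and hence $u>\pi/10$.
On $[T_0,\infty)$ the unique maximum of $\eta$ is at $P$, which settles $T\ge T_0$.
On $[\pi/10,T_0]$ the function $\eta$ decreases.
It therefore remains to prove $\eta(u)+\kappa_*g(u)<1$ for $u\in[\pi/10,T_0]$.

If $y_*\le-1$, then $\eta(u)\le\eta(\pi/10)=y_*+(1+y_*)e^{-\pi/10}\le y_*<\eta(P)$, which suffices.

If $-1\le y_*\le0$, we use $\kappa_*\le\bar\kappa=(1-\eta(3\pi/10))/g(U)$.
For fixed $u\in[\pi/10,\pi/5]$, the quantity $\eta(u)+\bar\kappa g(u)$ is affine in $y_*$, so we check the two endpoints.
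At $y_*=-1$ we have $\eta=-1-g/10$ and $\bar\kappa=2/g(U)$, and the quantity is at most $1-g(U)/10$.
At $y_*=0$ we have $\bar\kappa<1$ and
\[
\eta(u)+g(u)=\sqrt2\,e^{\pi/40}g(u+\pi/40)\le\sqrt2\,e^{\pi/40}g(U)<0.96.
\]

The last estimate also proves Eq.~(\ref{early}) for $T\le T_0$.
For $T_0\le T\le0.9$, use $\eta(T)\le\eta(0.9)<0.371$ and $g(U)<0.628$.
\end{proof}

\subsection{Existence of periodic firing}

Fix $\kappa>\kappa_*$.
Consider a neuron with $r\le3$ synapses, each of strength $|K_{ij}|=k/r$.
Suppose that it is reset at time $0$ and receives one pulse through each synapse, at the times $P-u_j$.
Its voltage is
\[
Y(t)=\eta(t)+\frac kr\sum_{j=1}^rg(t-P+u_j).
\]
Given lags $u_j\in[U-\delta,U+\delta]$, we define $k$ by $Y(P)=1$.
Note that $k\ge\kappa_*$.

We choose $\delta$ as follows.
Take $\delta_1>0$ such that $\eta''<0$ within $2\delta_1$ of $P$, $g''<0$ within $2\delta_1$ of $U$, and $2\delta_1<\min(U,P-U)$.
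As $\delta\to0$, we have $k\to\kappa_*$, and $Y$ tends uniformly to $\eta(t)+\kappa_*g(t-P+U)$.
By Lemma~\ref{lem1}, we can fix $\delta<\delta_1$ and $\mu_0>0$ so that, for all such lags, $k\le\kappa-\mu_0$ and
\begin{equation}
Y(t)\le1-\mu_0\qquad(0\le t\le P-\delta_1).
\label{margin}
\end{equation}
Within $\delta_1$ of $P$, the function $Y$ is strictly concave.
Hence the neuron first reaches the threshold at time $P$, provided that
\[
v=Y'(P)=\frac kr\sum_jg'(u_j)>0.
\]
We call such a neuron a \emph{gate}.
Its \emph{gains} are $w_j=g'(u_j)/\sum_lg'(u_l)$.

Any real numbers with $\sum_jw_j=1$ occur as gains.
Indeed, $g'$ changes sign at $U$, so we can choose the lags to make $g'(u_j)$ a small positive multiple of $w_j$.
Negative gains are thus available although all synapses have the same sign.
Gain zero corresponds to the lag $U$.

\subsection{Return map of a gate}

The linear term in the next lemma is the usual linearization of firing times \cite{gerstner}, which underlies temporal coding of weighted sums \cite{maass2}.

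\begin{lemma}\label{lem2}
Suppose that a gate is reset at time $s$, receives its pulses at the times $P-u_j+a_j$, and has a continuous function $e(t)$ added to its voltage.
Put $a=\max(|s|,|a_1|,\dots,|a_r|)+\sup|e|$.
If $a$ is small enough, the gate next fires at time $P+\xi$, where
\begin{equation}
\xi=\sum_jw_ja_j-\frac{e(P+\xi)}{v}+O(a^2).
\label{linear}
\end{equation}
Suppose in addition that the gains are $(1,0)$, and that $s,a_1=O(\rho^2)$, $a_2=O(\rho)$ and $\sup|e|=O(\rho^4)$ for a small parameter $\rho$. Then
\begin{equation}
\xi=a_1+\beta a_2^2+O(\rho^3),\qquad\beta=-\frac{kg''(U)}{4v}>0.
\label{square}
\end{equation}
The estimates are uniform over gates with $v$ bounded away from zero.
\end{lemma}

\begin{proof}
The functions $\eta$ and $g$ are Lipschitz, so the voltage differs from $Y$ by $O(a)$.
By Eq.~(\ref{margin}) and concavity, there is $c>0$ with $Y(P+\xi)\le1-c|\xi|$ for $-P\le\xi\le0$, and $Y(P+\xi)\ge1+c\xi$ for small $\xi>0$.
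The first crossing therefore has $\xi=O(a)$.
Since $\eta'(P)=0$, Taylor expansion of the threshold condition gives
\[
v\Big(\xi-\sum_jw_ja_j\Big)+\frac{\eta''(P)}2(\xi-s)^2+\frac k{2r}\sum_jg''(u_j)(\xi-a_j)^2+e(P+\xi)=O(a^3).
\]
This proves Eq.~(\ref{linear}).
Under the additional assumptions, Eq.~(\ref{linear}) gives $\xi=O(\rho^2)$.
The only quadratic term that is not $O(\rho^3)$ is then $kg''(U)a_2^2/4$, and Eq.~(\ref{square}) follows.
\end{proof}

\subsection{Intervals in undriven inhibitory networks}

For $I=0$ we can control every solution of a network near the threshold.

\begin{lemma}\label{lem3}
In the inhibitory case, let $I=0$ and $\|K\|\le1$.
Then every interspike interval has its length in $W=(0.9,0.97)$.
Moreover, the synapses that deliver a pulse during the interval have total strength at least $\kappa_*$.
\end{lemma}

\begin{proof}
We use induction on the intervals in the order in which they end.
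Let $[s,t)$ be an interval of neuron $i$, with $T=t-s$.
The pulses of a neuron $j$ in it have lags $u_1<\dots<u_m$ at time $t$, and their gaps lie in $W$ by induction.
We claim that $G=\sum_lg(u_l)\le g(U)$.

If $u_1\le\pi/10$, then $g(u_1)\le0$ and we discard this term.
The claim is clear if at most one term remains.
For $w\in W$ we have $0.379<e^{-w}<0.407$ and $\cos10w<-0.91$, so $|1+e^{\lambda w}|<0.68$.
Let $Z_m$ be the supremum of $|\sum_{l=1}^me^{\lambda(u_l-u_1)}|$ over gaps in $W$.
Then $Z_0=0$, $Z_1=1$ and $Z_m\le0.68+0.17Z_{m-2}$.
Hence $Z_m\le0.85$ for $m\ge2$, and $G\le0.85e^{-\pi/10}<g(U)$.

Equation~(\ref{srm}) now gives $\eta(T)\ge1-g(U)>0.372$.
We have $\eta(0.97)<0.365$, and the maxima of $\eta$ after $P$ are below $0.21$.
Thus $T<0.97$.
If $T\le0.9$, each neuron sends at most one pulse during the interval, and Eq.~(\ref{early}) excludes firing.
So $T\in W$.
Finally, $\eta(T)\le\eta(P)$ and $G\le g(U)$ give the last assertion.
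\end{proof}

In particular, a neuron of such a network that stays silent for time $0.97$ after a spike never fires again.

\section{\label{sec4}Results}

\subsection{Below the threshold}

\begin{theorem}\label{thm1}
In the inhibitory or the excitatory case, let $\|K\|<\kappa_*$.
Then, for every $N$ and every initial state, no neuron fires twice.
If all $|z_i(0)-z_*|\le R$, there is no spike after time $\ln[R/(\eta(P)-y_*)]$.
\end{theorem}

\begin{proof}
Let $t$ be the first time at which some neuron fires a second spike, and let $t-T$ be the time of its first spike.
Every neuron has fired at most once before $t$.
By Eq.~(\ref{srm}) and Lemma~\ref{lem1},
\[
1\le\eta(T)+\|K\|\max_{0\le u\le T}g(u)<1,
\]
which is impossible.
A first spike at time $t$ therefore requires
\[
1\le y_*+Re^{-t}+\|K\|g(U)<1+Re^{-t}-(\eta(P)-y_*).
\]
\end{proof}

\subsection{Above the threshold}

Let $\mathcal F$ be a finite set of continuous functions $\mathbb R^d\to[-1,1]$.
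We say that $f:\mathbb R^M\to[-1,1]^M$ is \emph{built from} $\mathcal F$ if each component of $f$ is a member of $\mathcal F$ applied to $d$ of the coordinates.
Every continuous map of a cube $[-1,1]^d$ into itself, extended continuously to $\mathbb R^d$, is of this form with $M=d$.
Allowing $M$ to grow lets us treat large systems with fixed constants.

\begin{theorem}\label{thm2}
In the inhibitory or the excitatory case, fix $\kappa>\kappa_*$, $\varepsilon>0$ and $\mathcal F$.
There are $\rho,\nu>0$ and integers $L,C$ with the following property.
For every $M$ and every $f$ built from $\mathcal F$, there is a network with $\|K\|<\kappa$, at most $CM$ neurons, and at most three synapses onto each neuron.
It contains a clock neuron $0$ and output neurons $1,\dots,M$.
For each $X^0\in[-1,1]^M$ there is an initial state from which every neuron fires forever, and the timing signals
\[
X_m(n)=\frac{t_m^n-t_0^n}{\rho}\qquad(m=1,\dots,M)
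\]
satisfy
\begin{equation}
\|X(n)-f(X(n-L))\|_\infty\le\varepsilon\qquad(n\ge1),
\label{simulate}
\end{equation}
where $X(n)=X^0$ for $n\le0$.
This remains true if each nonzero $K_{ij}$ and each initial $z_i$ is changed by at most $\nu$, and each neuron receives an arbitrary additional current bounded by $\nu$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$.
We assign to each neuron a sequence of \emph{nominal} firing times with period $P$.
The difference between an actual and a nominal firing time is its \emph{deviation}.

\emph{Circuits.}
Approximate each member of $\mathcal F$ within $\varepsilon/2$ on $[-2,2]^d$ by a polynomial.
Since $4XY=(X+Y)^2-(X-Y)^2$, each polynomial is computed by a circuit with three kinds of operation: the constant $1$, a linear combination of two values, and a square.
By inserting copies, which are special linear combinations, we give all circuits the same number $D$ of layers, each reading only the preceding layer.
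Choose $B$ so that $B-2$ bounds all values in these circuits for inputs in $[-2,2]^d$, and $B\ge4$.

\emph{Wires.}
A \emph{relay} is a gate with one input and lag in $[U-\delta,U-\delta/2]$.
A chain of $m$ relays can have any total lag in $[m(U-\delta),m(U-\delta/2)]$, and these intervals overlap for large $m$.
Hence there is an integer $\ell$ such that, for every $u\in[U-\delta,U+\delta]$, both $\ell P-u$ and $(\ell+1)P-u$ are total lags of chains of bounded length.
We call these chains \emph{wires}.

A \emph{cell} is a gate whose $j$th input comes from a cell through a separate wire of total lag $\ell P-u_j$.
All cells have the nominal firing times $nP$.
The spike at $nP$ responds to the spikes at $(n-\ell)P$ of the cells that are read.
We fix gates for the cells in Table~\ref{cells}, with one linear gate for each pair of coefficients that we need.
The clock reads itself twice, and its second wire is longer by $P$.

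\begin{table}[t]
\caption{\label{cells}The cells. Primed symbols are the signals of the cells that are read. These have scale $\rho$, except for the doubling cell, which reads a cell of any scale $A$.}
\begin{ruledtabular}
\begin{tabular}{lllll}
Cell & Reads & Gains & Scale & Ideal signal\\
\hline
clock & clock, clock & $1/2,\ 1/2$ & $\rho^2$ & $0$\\
constant & clock & $1$ & $\rho$ & $1$\\
linear & clock, $X'$, $X''$ & $1-w'-w'',\ w',\ w''$ & $\rho$ & $w'X'+w''X''$\\
squaring & clock, $X'$ & $1,\ 0$ & $\beta\rho^2$ & $X'^2$\\
doubling & clock, $X'$ & $-1,\ 2$ & $2A$ & $X'$
\end{tabular}
\end{ruledtabular}
\end{table}

Let $\beta$ be the constant of Eq.~(\ref{square}) for the squaring gate.
For a large integer $q$, put
\[
\rho=2^{-q}/\beta,\qquad\nu=\rho^4.
\]
In the constant cell we lower the strength from $k$ to $k-\rho v/g(u_1)$.
By Eq.~(\ref{linear}), this delays its spikes by $\rho+O(\rho^2)$.

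\emph{The network.}
Each operation becomes a chain of $q+1$ cells.
A square is a squaring cell followed by $q$ doubling cells.
The other operations are a constant or linear cell followed by $q$ linear cells that copy.
Every chain ends at scale $\rho$.
We take one circuit for each component of $f$.
Its last cell is the output neuron, and its first layer reads the appropriate output neurons.
There is one common clock.
We put $L=D(q+1)\ell$.
For fixed $q$, the number of neurons is at most a constant times $M$.

Let $c(n)$ be the deviation of the clock spike at $nP$.
Consider a spike with nominal time in $[nP,(n+1)P)$ and deviation $\xi$.
Its \emph{signal} is $(\xi-c(n))/A$, where $A$ is the scale of the neuron.
A relay has the scale of the cell at the start of its wire.
For the output neurons this agrees with the definition of $X_m(n)$.

\emph{Initial state.}
The nominal times take a bounded number of values modulo $P$.
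We start at a time in $(0,P)$ whose distance from all of them is bounded below independently of $q$ and $M$.
We prescribe all earlier spikes as follows.
The clock has $c(n)=0$, the outputs have the signals $X^0$, and every other cell has its ideal signal for the input $X^0$.
Each relay has the signal of the cell at the start of its wire.
The initial state of a neuron is the one produced by its last prescribed reset and the prescribed pulses after it.

\emph{Induction.}
We construct the later spikes in the order of their nominal times, taking the clock first in a tie.
Each is given by Lemma~\ref{lem2} from the previous spike of the same neuron and one spike of each input.
The permitted perturbations contribute $O(\nu)$ to $e$.
We show that for large $q$
\begin{equation}
|c(n)-c(n-1)|\le\rho^3,\qquad|\mbox{every signal}|\le B,\qquad\|X(n)\|_\infty\le2.
\label{apriori}
\end{equation}
Assume this for all earlier spikes.
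We apply Lemma~\ref{lem2} after shifting the origin of time by the latest deviation of the clock.
The constants in $O(\cdot)$ below do not depend on $q$, $M$ or $n$.

A relay of scale $A$ copies the deviation of its input with error $O(A^2+\rho^4)=O(A^2)$.
The same is therefore true of a wire.

For the clock, all deviations involved are $O(\rho^2)$ after the shift.
Hence
\begin{equation}
c(n)=\frac12c(n-\ell)+\frac12c(n-\ell-1)+O(\rho^4).
\label{clock}
\end{equation}
The increments $\Delta(n)=c(n)-c(n-1)$ vanish for $n\le0$ and obey
\[
2\sum_{j=0}^{\ell-1}\Delta(n-j)+\Delta(n-\ell)=O(\rho^4).
\]
The characteristic polynomial is $(2\zeta^{\ell+1}-\zeta-1)/(\zeta-1)$.
A root with $|\zeta|\ge1$ would satisfy $2|\zeta|\le|\zeta+1|$, which forces $\zeta=1$.
But the value at $\zeta=1$ is $2\ell+1$.
All roots thus lie inside the unit circle, and $\Delta(n)=O(\rho^4)$.
This gives the first bound in Eq.~(\ref{apriori}).

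For any other cell, the clock input arrives with deviation $c(n)+O(\rho^3)$.
An input with scale $A$ and signal $X'$ arrives with deviation $c(n)+AX'+O(A^2+\rho^3)$.
All scales lie between a constant times $\rho^2$ and $\rho$.
Equations~(\ref{linear}) and (\ref{square}) therefore give the last column of Table~\ref{cells} with error $O(\rho)$.

Copying and doubling cells pass on errors in the signal with factor one, so each chain adds an error $O(q\rho)$.
There are only $D$ layers, and each operation is Lipschitz on bounded sets.
Consequently, a cell $j$ steps after the outputs has the ideal signal for the input $X(n-j\ell)$, up to an error $O(q\rho)$.
This error is below $\varepsilon/2$ for large $q$.
We obtain Eq.~(\ref{simulate}) and the remaining bounds in Eq.~(\ref{apriori}).

It remains to check that these spikes solve the network equations.
The nominal spikes of connected neurons are at least $\min(U,P-U)-\delta$ apart, and the deviations of neighboring spikes differ by $O(\rho)$.
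Each interval therefore contains exactly the pulses that we used to compute it.
By Lemma~\ref{lem2}, it ends at the first threshold crossing.
The solution from a given initial state is unique, so it is the one we constructed.
\end{proof}

Equation~(\ref{simulate}) says that each of the $L$ subsequences $X(n_0+kL)$, $k=0,1,\dots$, is an $\varepsilon$-pseudo-orbit of $f$.
All neurons fire once per cycle, so none of this dynamics is visible in their firing rates.

If we give up the bound of three synapses and the tolerance to perturbations, all synapses can be made equal, as they are in \cite{miura}.
Fix a strength $k_0\le\nu$.
Replace each neuron by $\lceil\kappa/k_0\rceil$ copies with the same initial state.
Give each copy of $i$ synapses of strength $k_0$ from $\lfloor|K_{ij}|/k_0\rfloor$ copies of $j$.
The copies stay identical, and they behave as the original network with weights changed by at most $\nu$.

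\subsection{Lifetime of activity}

Below $\kappa_*$, the lifetime of activity is bounded independently of $N$.
We now show how completely this fails above $\kappa_*$.

\begin{theorem}\label{thm3}
In the inhibitory case, let $I=0$ and fix $\kappa>\kappa_*$.
\begin{itemize}
\item[(a)] There is $c>0$ such that, for all large $N$, some network with at most $N$ neurons and $\|K\|<\kappa$ has an open set of initial states from which activity lasts longer than $2^{cN}$ and then stops.
\item[(b)] Given a network with $\|K\|<\kappa$, rational weights and a rational initial state, it is PSPACE-hard to decide whether the number of spikes is finite.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\kappa\le1$.
Consider a synchronously updated Boolean network with two inputs per node and a marked node that is initially $0$.
We construct a neural network that falls silent if and only if the marked node ever becomes $1$.

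Let $\mathcal F$ consist of continuous extensions of the Boolean functions of two variables, constant within $1/4$ of each point of $\{0,1\}^2$.
For $\varepsilon<1/4$, Eq.~(\ref{simulate}) shows that $X(n)$ is within $\varepsilon$ of the Boolean state at step $\lceil n/L\rceil$.

We add a cell of scale $\rho$, called the \emph{fuse}.
It reads the clock and the marked output, with both lags equal to $U-\theta$, where $\theta=\rho/4$.
An additional squaring cell reads the fuse.
The clock reads that cell through a third input, so that its gains become $(1/2,1/2,0)$.
The new cells start with signal $0$.
The third input has scale $\beta\rho^2$ and gain zero, so Eq.~(\ref{clock}) is unchanged.
The induction of Theorem~\ref{thm2} thus continues as long as the fuse fires with signal bounded by $1$.

The fuse needs its own estimate, since its slope $v$ is small.
Measured from $c(n)$, let its previous spike and its inputs have the deviations $\theta S$, $\theta A_1$ and $\theta A_2$.
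Then $A_1=O(\rho)$ and $A_2=4X'+O(\rho)$, where $X'$ is the marked signal.
By Eq.~(\ref{margin}), it cannot fire earlier than $\delta_1$ before its nominal time.
From then on, its $\eta$ term is at most $\eta(P)$.
At a bounded rescaled deviation $\Xi$, its voltage satisfies
\begin{equation}
\frac{y-1}{\theta^2}=-\alpha(\Xi-S)^2+\gamma\sum_{j=1}^2\left[1-(\Xi-A_j-1)^2\right]+O(\rho),
\label{fuse}
\end{equation}
where $\alpha=-\eta''(P)/2$ and $\gamma=-\kappa_*g''(U)/4$ are positive.
Choose $\chi\in(0,1)$ with $4\alpha\chi^2<2\gamma[1-(1-\chi)^2]$.
Then choose $\varepsilon\le\chi/10$ small, and finally $q$ large.

Suppose that $|X'|\le\varepsilon$ and $|S|\le\chi+O(\rho)$.
For $\Xi\le-\chi$, both lags are at most $U-\theta(1+\chi/2)$.
Since $\eta(P)+kg(U-\theta)=1$, the voltage is below $1$ by a positive multiple of $\theta^2$.
At $\Xi=\chi$, Eq.~(\ref{fuse}) is positive.
So the fuse fires with $|\Xi|\le\chi$, and the induction goes on.

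Suppose instead that $|X'-1|\le\varepsilon$ for the first time.
Then $|A_1-A_2|\ge3$, so at every moment one lag differs from $U$ by at least $3\theta/2$.
Hence
\[
y\le1+\gamma\theta^2\left(2-\frac94\right)+O(\rho^3)<1.
\]
By Lemma~\ref{lem3}, no further pulse reaches the fuse within time $0.97$ of its last spike, and it never fires again.

Every synapse has strength at least $0.3$.
A neuron with a permanently silent input is left with total strength at most $0.7<\kappa_*$, so it also stops, by Lemma~\ref{lem3}.
Every neuron can be reached from the fuse through the clock.
The whole network therefore falls silent.
The argument tolerates changes of size $\nu$ in the weights and the initial state.

For (a), use the counter with $c_0\equiv1$ and updates $b_j\leftarrow b_j\oplus c_j$, $c_{j+1}\leftarrow b_j\wedge c_j$ for $0\le j<m$.
All nodes except $c_0$ start at $0$.
The marked node $c_m$ first becomes $1$ after at least $2^m$ steps, and the neural network has $O(m)$ neurons.

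For (b), deciding whether the marked node ever becomes $1$ is PSPACE-hard.
Indeed, one step of a polynomial-space Turing machine is computed by a layered Boolean circuit of polynomial size \cite{papadimitriou}, whose output we feed back to its input.
The weights and initial states in our construction come from a finite list that depends only on $\kappa$.
We round this list to rationals within $\nu$.
The reduction then takes polynomial time.
\end{proof}

\subsection{Symmetric networks}

The preceding networks are directed.
We now determine the threshold when $K_{ij}=K_{ji}$, in the inhibitory case with $I=0$.

An anti-phase state with half period $T$ requires the coupling strength $k(T)$ and crosses the threshold with slope $V(T)$, where
\[
k(T)=\frac{1-\eta(2T)}{g(T)},\qquad V(T)=\eta'(2T)+k(T)g'(T).
\]
We have $U<P/2<U+0.005$, and $V(U)>0>V(P/2)$.
Let $T_2$ be the smallest zero of $V$ in $(U,P/2)$, and put $\kappa_2=k(T_2)$.
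At this point the orbit is tangent to the threshold.
Lemma~\ref{lem1} gives $\kappa_2>\kappa_*$.
On $[U,P/2]$ we have $\eta(2T)>0.389$ and $g(T)>0.626$, so $\kappa_2<1$.
Numerically, $\kappa_2\approx0.9708$.

\begin{theorem}\label{thm4}
In the inhibitory case, let $I=0$.
If $K_{ij}=K_{ji}$ and $\|K\|=\kappa<\kappa_2$, then from every initial state the total number of spikes is at most
\[
N+\frac{5N}{\kappa_2-\kappa}.
\]
For every $\kappa\in[\kappa_2,1]$, two neurons with $K_{12}=K_{21}=-\kappa$ have an anti-phase state.
\end{theorem}

\begin{proof}
We use $g''(u)=101e^{-u}\sin(10u+2\phi)$ and $\eta''(t)=101e^{-t}\cos(10t+2\phi)$, with $\phi=\arctan0.1$.

\emph{Existence.}
Since $k(0.45)>1$, there is $T\in(0.45,T_2]$ with $k(T)=\kappa$, and $V(T)\ge0$ there.
The voltage $\eta(t)+\kappa g(t-T)$ is below $1$ for $t\le0.9$, by Eq.~(\ref{early}).
It is strictly concave on $[0.9,2T]$ and reaches $1$ at $2T$ with slope $V(T)\ge0$.
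So $2T$ is the first crossing, as an anti-phase state requires.

\emph{Two tangent lines.}
At a spike we have $y=1$, and the left derivative $\dot y$ is non-negative.
We combine these as $y+\mu\dot y\ge1$, with
\[
\mu=\frac{\eta'(2T_2)}{-2\eta''(2T_2)-\kappa_2g''(T_2)}>0.
\]
Put $\tilde\eta=\eta+\mu\eta'$ and $\tilde g=g+\mu g'$.
On $[U,P/2]$ we have $60<|g''|<64$, so $|g'(T_2)|<0.32$.
From $V(T_2)=0$ we get $\mu|g''(T_2)|\le|g'(T_2)|$, and hence $\mu<0.01$.
Writing $1+\mu\lambda=me^{\mathrm i\vartheta}$, we have $0<m\le1$, $0<\vartheta<0.11$, and
\[
\tilde g(u)=-me^{-u}\sin(10u+\vartheta),\qquad\tilde\eta(t)=-me^{-t}\cos(10t+\vartheta).
\]
Thus $\tilde g$ is non-positive on $[0,0.3]$, concave on $[0.3,0.59]$, and below $0.22$ on $[0.59,0.97]$.
Also, $\tilde\eta$ is concave on $W$.

Let $\Lambda(u)=\tilde g(T_2)-b(u-T_2)$ be the tangent to $\tilde g$ at $T_2$.
The bounds above give $0<b<0.64$ and $\tilde g(T_2)>0.62$.
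It follows that
\begin{equation}
\Lambda(u)\ge\max(\tilde g(u),\,0.29)\qquad(0\le u\le0.97).
\label{tangent1}
\end{equation}
By the choice of $\mu$ and $V(T_2)=0$, the concave function $\tilde\eta(T)+\kappa_2\Lambda(T/2)$ has derivative $0$ and value $1$ at $T=2T_2$.
Hence
\begin{equation}
\tilde\eta(T)+\kappa_2\Lambda(T/2)\le1\qquad(T\in W).
\label{tangent2}
\end{equation}

\emph{One interval.}
Consider only the spikes up to an arbitrary finite time.
Let $[s,t)$ be an interval of neuron $i$, of length $T\in W$.
Let $G_j$ be the sum of $\tilde g$ over the lags of the pulses of $j$ in it.
Then
\[
1\le\tilde\eta(T)+\sum_j|K_{ij}|G_j.
\]
By Lemma~\ref{lem3}, there are at most two such pulses.
If there are two, their lags are below $0.07$ and above $0.9$, so $G_j<0.22$.

If $t$ is later than the first spike of $j$ and not later than its last, let $u_{ij}<0.97$ be the time since the latest spike of $j$ strictly before $t$.
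Equation~(\ref{tangent1}) gives $G_j\le\Lambda(u_{ij})$, whether there are zero, one or two pulses.
Otherwise put $u_{ij}=T/2$.
Then $G_j=0$, unless the interval contains the last spike of $j$, in which case $G_j\le1$.
In all cases $G_j\le\Lambda(u_{ij})+E_{ij}$, where $E_{ij}=1$ for at most one interval of $i$ and $E_{ij}=0$ for the others.
Using Eqs.~(\ref{tangent1}) and (\ref{tangent2}), we obtain
\begin{equation}
0.29(\kappa_2-\kappa)\le\sum_j|K_{ij}|\left[E_{ij}-b\left(u_{ij}-\frac T2\right)\right].
\label{one}
\end{equation}

\emph{Summation.}
Fix a pair $i,j$.
The terms $u_{ij}-T/2$ and $u_{ji}-T/2$ can be nonzero only for spikes in the time span $J$ that runs from the later of their first spikes, excluded, to the earlier of their last spikes, included.
At each spike in $J$, the lag $u$ is at least the time since the preceding spike of either neuron.
These lags therefore add up to at least $|J|$.
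For each of the two neurons, the intervals that end in $J$ have total length at most $|J|+0.97$.
Thus
\[
\sum\left(u_{ij}-\frac T2\right)+\sum\left(u_{ji}-\frac T2\right)\ge-0.97.
\]
We now sum Eq.~(\ref{one}) over all $n$ intervals of all neurons.
By symmetry, the two sums above carry the same weight, so
\[
0.29(\kappa_2-\kappa)\,n\le\left(1+\frac{0.97\,b}2\right)\sum_{i,j}|K_{ij}|\le1.32N.
\]
The number of spikes is at most $N+n$, and the final time was arbitrary.
\end{proof}

\section{\label{sec5}Summary and discussion}

We have determined the coupling at which networks of quiescent resonate-and-fire neurons become able to sustain activity.
The threshold, Eq.~(\ref{kstar}), is the same for firing twice, for firing forever, and for approximating arbitrary dynamics.
For undriven inhibitory networks, it also separates bounded lifetimes from exponential ones, and a trivial extinction problem from a PSPACE-hard one.
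None of this occurs in quiescent integrate-and-fire networks with instantaneous pulses.

The reason that the thresholds coincide is the following.
A network with barely enough coupling must place its pulses near the maximum of the response $g$.
There the slope of $g$ takes both signs, which provides all linear combinations of timing signals.
The curvature of $g$ provides multiplication.
Compared with the constructions of Maass \cite{maass1,maass2}, ours needs no adjustable delays and no linear segments in the response.
It uses synapses of one sign, and its bound on the coupling strength cannot be improved.

Theorem~\ref{thm4} gives the two-neuron phase diagram of \cite{miura} a wider meaning at $I=0$.
The edge of the rebound region is the extinction threshold for the class of symmetric inhibitory networks of all sizes.
Directed networks can do better, but only by about $0.1\%$.
We do not claim that the anti-phase state is stable at this edge.

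Our results have limits.
Theorems~\ref{thm2} and \ref{thm3} concern designed networks and say nothing about random ones.
The timing scale $\rho$ and the noise tolerance $\nu$ do not depend on the size $M$, but they are small and we have not optimized them.
We have not treated $\|K\|=\kappa_*$ itself.
We have also left out excitatory coupling with $I<-10$, and inhibitory coupling with $0<I<I_C$.
In parts of these ranges the most effective pulse comes immediately after the reset, so that Lemma~\ref{lem1} does not apply and a different construction would be needed.

\end{document}
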